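# The exact limit of bandwidth adaptation in pre-averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pre-averaging estimators of the integrated volatility of a continuous Itô process, observed at $n$ regular times with conditionally independent and centered noise. By adapting the bandwidth block by block, Jacod and Mykland came within 7% of the "quasi-lower bound" for the variance. We let each window have its own bandwidth, of order $n^{1/2+o(1)}$ and chosen from the past, and we find for every weight function the smallest possible multiple of this bound. The multiple is attained when the volatility does not vanish and both it and the noise variance are Hölder continuous in mean. When the volatility is also a semimartingale, and under boundedness conditions with no drift, no rule has a smaller asymptotic mean squared error. For the weight function $x(1-x)$ the multiple is exactly 1. For the triangular one it lies strictly between $1+2.8\cdot10^{-10}$ and $1+2\cdot10^{-9}$.

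*Keywords:* Adaptive estimation; Bandwidth; Efficiency; High frequency data; Microstructure; Pre-averaging; Scale mixture; Stable convergence

## 1. Introduction

Let
$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s \tag{1.1}$$
be observed with noise at the times $i\Delta$, $0\le i\le n$, where $\Delta=T/n$ and $T$ is fixed. Write $c_t=\sigma_t^2$, and $\gamma_t$ for the noise variance. The integrated volatility $C_T=\int_0^Tc_s\,ds$ can be estimated with an error of order $\Delta^{1/4}$ [14,2,12,8], and the benchmark for the asymptotic variance is
$$V_T=8\int_0^Tc_s^{3/2}\gamma_s^{1/2}\,ds. \tag{1.2}$$
This is the information bound for Gaussian noise and non-random volatility [6,13]. We call an estimator efficient when it attains (1.2).

The spectral estimator is efficient under stochastic volatility and independent additive noise [1]. Blockwise quasi-likelihood approaches (1.2) when the number of blocks is increased in a second limit, and blockwise realized kernels approach $1.0025\,V_T$ [5]. For constant coefficients, the optimal realized kernel is $(1+t)e^{-t}$ [2], and Koike [11] found a pre-averaging counterpart with unbounded support.

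Ordinary pre-averaging uses a weight function $g$ supported by $[0,1]$. Jacod and Mykland [9] tune its bandwidth on long blocks and obtain the variance $\alpha(g)V_T$, with $\alpha(g)\simeq1.07$ for the triangular function. They regard this as the best that pre-averaging can do with a given $g$ [9, Section 5], and they ask whether some $g$ reaches the bound [9, Section 7].

Our aim is to determine how much can be gained from the choice of bandwidths. The argument for $\alpha(g)$ applies to bandwidths which change slowly, and one can do better. With the triangular function, alternating between $k$ and $2k$ from one window to the next already reduces the loss to under 2%. The true limit is a constant $\alpha_*(g)$, defined in (3.2). Under the assumptions of Section 2, we prove the following.

- Cycling through a pattern of bandwidths, scaled by local estimates, gives the variance $\alpha_*(g)V_T$ (Theorem 4.1). The volatility may be rough and the noise variance may vanish, two cases excluded in [9].
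- If $c$ is a semimartingale, no choice of bandwidths from the past does better, even with access to the latent processes (Theorem 5.1). For bandwidths of exact order $\sqrt n$ this holds for the conditional second moment of any limit law. For bandwidths of order $n^{1/2+o(1)}$ it holds for the mean squared error, under boundedness conditions and with no drift.
- For $g(x)=x(1-x)$ we have $\alpha_*(g)=1$, with an explicit pattern (Theorem 6.1). For the triangular function, $\alpha_*(g)-1$ is positive, and we locate it within a factor of about 7 (Theorem 6.2).

The question of [9] thus has two answers. With blockwise constant bandwidths, no weight function reaches the bound. With one bandwidth per window, the parabola does.

The idea of combining scales goes back to Zhang [14], and linear combinations of pre-averaging estimators are discussed heuristically in [9]. Our estimator still has one weight function and one pre-average per observation. The lower bound has to allow for feedback, since a bandwidth may depend on errors which also enter the overlapping earlier windows.

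Section 2 describes the model and the estimators, and Section 3 defines the constants. Section 4 constructs the adaptive rule, Section 5 gives the lower bound, and Section 6 treats specific weight functions. The proofs are in the Appendix.

## 2. Assumptions, and pre-averaging with variable bandwidth

### 2.1. Setting

We use the model of [8,9]. The process $X$ is defined on $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),\mathbb P^{(0)})$, and the noise is the canonical process of a product extension. Given $\mathcal F^{(0)}$, its values at different times are independent, and the value at time $t$ has a centered, $\mathcal F_t^{(0)}$-measurable law $Q_t$. With $Y_i$ the noise at time $i\Delta$, we observe $Z_i=X_{i\Delta}+Y_i$.

**Assumption (H).** The coefficients $b$ and $\sigma$ are càdlàg and adapted.

**Assumption (N).** The variance $\gamma_t=\int y^2Q_t(dy)$ is càdlàg, and $\int y^8Q_t(dy)$ is locally bounded.

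**Assumption (L′).** The process $1/c$ is locally bounded. There are $\varpi>0$, constants $a_p$ and stopping times $S_p\uparrow\infty$ such that, for $t\ge0$ and $s\le1$,
$$\mathbb E\sup_{u\le s}\big(|c_{(t+u)\wedge S_p}-c_{t\wedge S_p}|+|\gamma_{(t+u)\wedge S_p}-\gamma_{t\wedge S_p}|\big)\le a_ps^{\varpi}. \tag{2.1}$$

Assumption (L) of [9] implies (L′) with $\varpi=1/2$, and it also requires $1/\gamma$ to be locally bounded. For statements about mean squared errors we need a global version.

**Assumption (B).** We have (H) and (N) with $b=0$. The processes $c$, $1/c$ and $\int y^8Q_t(dy)$ are bounded, and (2.1) holds without stopping.

**Example 2.1.** Let $Z_i$ be the integer part of $X_{i\Delta}$ plus an independent uniform variable on $[0,1)$. Then $\gamma_t=\{X_t\}(1-\{X_t\})$, where $\{x\}$ is the fractional part. This is a Lipschitz function of $X_t$ which vanishes at the integers, so it is allowed by (L′) but not by (L). □

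### 2.2. Bandwidth rules

A *weight function* $g$ is continuous, piecewise $C^1$ with piecewise Lipschitz derivative, zero outside $(0,1)$, and not identically zero. For an integer $k$, write $g_m=g(m/k)$, $\phi_k=\sum_m g_m^2$ and $\Delta_jZ=Z_j-Z_{j-1}$. The bias-corrected squared pre-average of [9] is
$$U_i(k)=\frac1{\phi_k}\Big\{\Big(\sum_{m=1}^{k-1}g_m\,\Delta_{i+m}Z\Big)^2-\frac12\sum_{m=0}^{k-1}(g_{m+1}-g_m)^2(\Delta_{i+m}Z)^2\Big\}.$$
Let $\mathcal G_j=\mathcal F^{(0)}_{j\Delta}\vee\sigma(Y_0,\dots,Y_j)$.

**Definition 2.2.** Let $\ell_n\ge1$ be non-random with $\ell_n=n^{o(1)}$, and put $\bar k=[\ell_n/\sqrt\Delta]$ and $N=n-\bar k$. A *bandwidth rule* consists, for each $n$, of integer-valued variables $k_1,\dots,k_N$ such that $k_i$ is $\mathcal G_{i-1}$-measurable and $1/\ell_n\le k_i\sqrt\Delta\le\ell_n$. Its estimator is
$$\widehat C^n=\sum_{i=1}^NU_i(k_i). \tag{2.2}$$

A rule may use the true model and the past values of $X$, $c$, $\gamma$ and $Y$. The estimators of [8] and [9] have the form (2.2), with probability tending to one and up to end corrections of smaller order.

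## 3. Kernels and efficiency constants

Let $\mathcal H$ be the Sobolev space of functions $F$ on $[0,\infty)$ with $F,F',F''\in L^2$ and $F'(0)=0$, normed by
$$\|F\|^2=\frac12\int_0^\infty\big(F^2+2F'^2+F''^2\big)\,dt.$$
The kernel associated with $g$ (see [8,4,3]), its dilations and their mixtures are
$$K(t)=\frac{\int g(s)g(s+t)\,ds}{\int g(s)^2ds},\qquad K_\theta(t)=K(t/\theta),\qquad K_\mu=\int K_\theta\,\mu(d\theta).$$
The function $K$ belongs to $\mathcal H$ and vanishes outside $[0,1]$, and $K''$ is Lipschitz. By [9, (5.1)–(5.2)],
$$\alpha(g)=\min_{\theta>0}\|K_\theta\|^2. \tag{3.1}$$
The constant which governs general bandwidth rules is
$$\alpha_*(g)=\inf\big\{\|K_\mu\|^2:\ \mu\text{ a probability on }(0,\infty)\text{ with finite support}\big\}. \tag{3.2}$$

Part (a) below restates the optimality of the kernel $K^*(t)=(1+t)e^{-t}$ of [2].

**Proposition 3.1.** *Let $F\in\mathcal H$ with $F(0)=1$.*

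*(a) We have $\langle F,K^*\rangle=\|K^*\|^2=1$, and hence $\|F\|^2=1+\|F-K^*\|^2$.*

*(b) If $F$ vanishes outside $[0,L]$, then*
$$\|F\|^2\ge\beta(L):=\frac{\sinh L\cosh L+L}{\sinh^2L-L^2}>1,$$
*and one such $F$ gives equality.*

Thus $1\le\alpha_*(g)\le\alpha(g)$ and $\alpha(g)>1$ for every $g$. We put $\beta(\infty)=1$. The next lemma turns a continuous mixing law into finite patterns.

**Lemma 3.2.** *Let $\mu$ be a probability with $\int(\theta^{1/2}+\theta^{-3/2})\,\mu(d\theta)<\infty$. Let $\mu^{(p)}$ give mass $1/p$ to each of its quantiles of order $(q-\frac12)/p$, $1\le q\le p$. Then $K_{\mu^{(p)}}\to K_\mu$ in $\mathcal H$. In particular, $\alpha_*(g)\le\|K_\mu\|^2$.*

## 4. Adaptive estimation with interleaved bandwidths

Choose non-random *patterns* $(\theta_{n,1},\dots,\theta_{n,p_n})$ of positive numbers, with empirical distributions $\mu_n$, such that
$$p_n+\max_q\big(\theta_{n,q}+1/\theta_{n,q}\big)=n^{o(1)},\qquad \alpha_n:=\|K_{\mu_n}\|^2\to\alpha<\infty. \tag{4.1}$$
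One can always have $\alpha=\alpha_*(g)$. Indeed, take a minimizing sequence in (3.2) with rational masses, and move along it slowly enough.

Let $n'=[n^{7/8}]$ and $\ell_n=2\log n\,\max_q(\theta_{n,q}+1/\theta_{n,q})$. Split $\{1,\dots,N\}$ into consecutive blocks $B_1,B_2,\dots$ of size $n'$, the last one absorbing the remainder. Block $r$ starts at time $t_r=(r-1)n'\Delta$.

*(1) Local estimation.* Let $x^\sharp$ be the point of $[1/\log n,\log n]$ closest to $x$. For $r\ge2$, let $I_r$ consist of the first $[n'/2]$ indices of $B_{r-1}$, and set
$$\widehat c_r=\frac1{|I_r|\Delta}\sum_{i\in I_r}U_i(\lceil\Delta^{-1/2}\rceil),\qquad
\widehat\gamma_r=\frac1{2|I_r|}\sum_{i\in I_r}(\Delta_iZ)^2,\qquad
\widehat\rho_r=\big(\widehat\gamma_r^{\,\sharp}/\widehat c_r^{\,\sharp}\big)^{1/2}.$$
Put $\widehat\rho_1=1$.

*(2) Global estimation.* Use (2.2) with
$$k_i=\big\lceil\widehat\rho_r\,\theta_{n,q}/\sqrt\Delta\,\big\rceil\qquad\text{for } i\in B_r,\quad i\equiv q \pmod{p_n}. \tag{4.2}$$
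For large $n$ this is a bandwidth rule which depends on the observations only. The variance is estimated by
$$\widehat V^n=8\alpha_n\sum_{r\ge2}|B_r|\,\Delta\,(\widehat c_r^{\,\sharp})^{3/2}(\widehat\gamma_r^{\,\sharp})^{1/2}.$$

**Theorem 4.1.** *Assume (H), (N), (L′) and (4.1), and use the rule (4.2). Then $\Delta^{-1/4}(\widehat C^n-C_T)$ converges $\mathcal F^{(0)}$-stably in law to a variable which, given $\mathcal F^{(0)}$, is centered Gaussian with variance $\alpha V_T$. Moreover, $\widehat V^n\to\alpha V_T$ in probability. Under (B) we also have*
$$\Delta^{-1/2}\,\mathbb E(\widehat C^n-C_T)^2\to\alpha\,\mathbb E V_T.$$

In particular, the studentized estimator is asymptotically standard normal when $V_T>0$ almost surely.

**Example 4.2.** For $g(x)=2(x\wedge(1-x))$, the kernel is Parzen's,
$$K(t)=2(1-t)_+^3-(1-2t)_+^3.$$
The pattern $(\theta,2\theta)$ gives
$$\alpha=\frac12\Big(\frac{951}{2560}\,\theta+\frac{297}{160\,\theta}+\frac9{\theta^3}\Big),$$
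which is less than $1.02$ at $\theta=3.4$. □

## 5. Optimality among bandwidth rules

**Theorem 5.1.** *Let $g$ be any weight function, and let $\widehat C^n$ be the estimator of any bandwidth rule.*

*(a) Assume (B), and that $c$ is on $[0,T]$ the sum of a square-integrable martingale and an adapted process with square-integrable total variation. Then*
$$\liminf_n\ \Delta^{-1/2}\,\mathbb E(\widehat C^n-C_T)^2\ \ge\ \alpha_*(g)\,\mathbb EV_T.$$

*(b) Assume (H), (N), (L′), that $c$ is a semimartingale, and that $\ell_n=\ell$ is constant. If $\Delta^{-1/4}(\widehat C^n-C_T)$ converges $\mathcal F^{(0)}$-stably in law to $\mathcal U$ along a subsequence, then almost surely*
$$\mathbb E(\mathcal U^2\mid\mathcal F^{(0)})\ \ge\ 8\int_0^T\max\Big\{\alpha_*(g),\ \beta\big(\ell\sqrt{c_s/\gamma_s}\big)\Big\}\,c_s^{3/2}\gamma_s^{1/2}\,ds. \tag{5.1}$$

These bounds hold in each individual model. They involve no supremum over a neighborhood and no Gaussian assumption on the noise. Part (a) and Theorem 4.1 identify $\alpha_*(g)$ as the exact limit of bandwidth adaptation. Part (b) shows that, when $V_T>0$, no weight function is efficient with $k_i\sqrt\Delta$ confined to a compact subset of $(0,\infty)$.

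**Remark 5.2.** The proof bounds the variance from below in terms of the empirical distribution of the bandwidths within each block. If the bandwidth is constant on each block, that distribution is a point mass, and the same proof gives the constant $\alpha(g)$. In this sense the optimality statement of [9] is correct. □

## 6. Specific weight functions

For the parabola $g(x)=x(1-x)$, the pre-average equals $k^{-2}\sum_{m=0}^{k-1}(2m+1-k)Z_{i+m}$. This is a multiple of the least squares slope of the prices in the window. With a single bandwidth the parabola offers no advantage, since $\alpha(g)\simeq1.07$ again.

**Theorem 6.1.** *Let $g(x)=x(1-x)$ on $[0,1]$, and*
$$\mu(d\theta)=\frac1{30}\,\theta^3(1+\theta)\,e^{-\theta}\,d\theta. \tag{6.1}$$
*Then $K_\mu=K^*$, so $\alpha_*(g)=1$. Let $p_n\to\infty$ with $p_n=n^{o(1)}$, and let $\theta_{n,q}$ be the quantile of $\mu$ of order $(q-\frac12)/p_n$. Under (H), (N) and (L′), the rule (4.2) has asymptotic variance exactly $V_T$.*

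After one differentiation, the identity $K_\mu=K^*$ becomes the classical representation of the exponential covariance as a scale mixture of spherical covariances. See [7] for such mixtures.

**Theorem 6.2.** *Let $g$ be the triangular function, and $\tau=2\pi/\log2$. Then*
$$2.8\cdot10^{-10}<\frac{2\tau^2}{\sinh^2(\pi\tau/2)\,\big(1+1/\cosh(\pi\tau)\big)}\le\alpha_*(g)-1<2\cdot10^{-9}.$$

The obstruction is that $g'$ is a multiple of the Haar wavelet. Its energy, summed over octaves, is the same at all frequencies. Every mixture of bandwidths inherits this property, and $K^*$ narrowly fails to have it.

Changing the bandwidths does not repair every weight function.

**Proposition 6.3.** *For $g_J(x)=x(1-x)(1+\cos Jx)$ on $[0,1]$, we have $\alpha_*(g_J)\to\infty$ as $J\to\infty$.*

## 7. Conclusion

Almost all of the 7% loss of adaptive pre-averaging comes from keeping the bandwidth locally constant. Under the assumptions above, the best constant over bandwidth rules is $\alpha_*(g)$. It equals 1 for the parabola and is barely larger for the triangular function.

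These results are asymptotic, and the lower bound concerns estimators of the form (2.2). We have not determined the exact value of $\alpha_*(g)$ for the triangular function. Bandwidths outside the range $n^{1/2+o(1)}$, and a lower bound under rough volatility, also remain open.

## Appendix. The proofs

For the statements on convergence in law and in probability, we may assume (B). To see this, take a stopping time $S$ for which (2.1) holds, and before which $b$, $c$, $1/c$ and the eighth moment of the noise are bounded. Replace $b$ by $b1_{[0,S)}$, and replace $c$ and $\gamma$ by their stopped versions, truncated at these bounds. For $t\ge S$, take $Q_t$ Gaussian. Nothing changes on $\{S>T\}$, whose probability can be made close to one.

Next, remove the drift by Girsanov's theorem. The density is $\mathcal F^{(0)}$-measurable, so stable limits are unchanged. By the Cauchy–Schwarz inequality, (2.1) persists with $\varpi/2$. If $c$ is a semimartingale it remains one, and since it is bounded, a further stopping gives the decomposition in Theorem 5.1(a). Replacing $W$ by $\int\operatorname{sign}(\sigma)\,dW$, we may also take $\sigma=\sqrt c$.

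We therefore assume (B) in A.1–A.4. We write $x\lesssim y$ when $x\le n^{o(1)}y$, with a non-random factor which is uniform in all indices. In A.1 this factor is bounded if $\ell_n$ is bounded. The letter $\delta$ denotes a positive constant, $\|\cdot\|_p$ the $L^p(\mathbb P)$ norm, and $|\cdot|$ the Euclidean or Frobenius norm.

Since $Q_t$ is adapted, every integrable $\mathcal F^{(0)}$-measurable $\Psi$ satisfies
$$\mathbb E(\Psi\mid\mathcal G_j)=\mathbb E(\Psi\mid\mathcal F^{(0)}_{j\Delta}). \tag{A.1}$$
Put $\mathcal G_j=\mathcal G_0$ for $j<0$. If $\chi_j$ is $\mathcal G_j$-measurable and $\mathbb E(\chi_j\mid\mathcal G_{j-p})=0$, then terms at distance at least $p$ are orthogonal, so
$$\Big\|\sum_j\chi_j\Big\|_2^2\le2p\sum_j\|\chi_j\|_2^2. \tag{A.2}$$

### A.1. A martingale decomposition

Let $\xi_j$ and $\Delta_jC$ be the increments of $X$ and $C$ over $((j-1)\Delta,j\Delta]$, and let $\varepsilon_j=(\xi_j/\sqrt\Delta,\,Y_j)^\top$. The $\varepsilon_j$ are $(\mathcal G_j)$-martingale differences with bounded conditional eighth moments. The matrix $\Lambda_j=\mathbb E(\varepsilon_j\varepsilon_j^\top\mid\mathcal G_{j-1})$ is diagonal.

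Define
$$v_m(k)=\phi_k^{-1/2}\big(\sqrt\Delta\,g_m,\ g_m-g_{m+1}\big)^\top,$$
which vanishes unless $0\le m<k$. Summation by parts gives
$$\phi_k^{-1/2}\sum_mg_m\,\Delta_{i+m}Z=\sum_jv_{j-i}(k)^\top\varepsilon_j.$$
Both $g$ and $g'$ have bounded variation, and $\phi_k=k\int g^2+O(1)$. Hence, for admissible $k$,
$$\sup_m|v_m(k)|+\sum_m|v_{m+1}(k)-v_m(k)|\lesssim n^{-3/4}. \tag{A.3}$$
For the same reason, the Riemann sums $R_m(k)=\sum_uv_{u+m}(k)v_u(k)^\top$ satisfy, for $m\ge0$,
$$\Big|R_m(k)-\Delta\,\mathbf M[K_{k\sqrt\Delta}](m\sqrt\Delta)\Big|\lesssim n^{-3/2},\qquad
\mathbf M[F]=\begin{pmatrix}F&F'\\-F'&-F''\end{pmatrix}. \tag{A.4}$$

For $l\le j$, set
$$A_{jl}=\sum_{i=1}^Nv_{j-i}(k_i)\,v_{l-i}(k_i)^\top.$$
Only indices $i\le l$ contribute, so **$A_{jl}$ is $\mathcal G_{l-1}$-measurable**. This is what controls the feedback. Also $|A_{jl}|\lesssim n^{-1}$, and $A_{jl}=0$ if $j-l\ge\bar k$ or $l\le0$. Put
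$$H_j=\sum_{l<j}A_{jl}\varepsilon_l,\qquad\zeta_j=2\varepsilon_j^\top H_j,\qquad M_j=\sum_{l\le j}\zeta_l,\qquad d_j=A_{jj}^{11}/\Delta.$$
Both $H_j$ and $M_j$ are sums of martingale differences, and $\mathbb E(H_j\mid\mathcal G_{j-\bar k})=0$. Burkholder's inequality gives
$$\|H_j\|_8+\|\zeta_j\|_4\lesssim n^{-3/4},\qquad\|M_j-M_l\|_4\lesssim(j-l)^{1/2}n^{-3/4}. \tag{A.5}$$

**Lemma A.1.** *We have $\big\|\widehat C^n-\sum_jd_j\Delta_jC-M_n\big\|_2\lesssim n^{-1/2}$. The same holds if $i$ is restricted throughout to a non-random subset of $\{1,\dots,N\}$.*

**Proof.** Put $e_j=A_{jj}^{22}$. Expanding the squares gives
$$\widehat C^n=M_n+\sum_j\Big(\varepsilon_j^\top A_{jj}\varepsilon_j-\tfrac12e_j(\Delta_jZ)^2\Big).$$
The remainder is therefore the sum over $j$ of
$$\Big[d_j(\xi_j^2-\Delta_jC)+2A_{jj}^{12}\frac{\xi_jY_j}{\sqrt\Delta}+e_jY_jY_{j-1}\Big]-e_j\Big[\frac{\xi_j^2}2+\xi_j(Y_j-Y_{j-1})\Big]+\frac{e_j}2\big[Y_j^2-Y_{j-1}^2\big].$$
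The first term is a martingale difference with $L^2$ norm $\lesssim n^{-1}$. The second has norm $\lesssim n^{-3/2}$.

For the third, let $w_m(k)$ be the square of the second coordinate of $v_m(k)$. The sum of these terms is
$$\frac12\sum_i\sum_{j\ge i-1}\big(w_{j-i}(k_i)-w_{j+1-i}(k_i)\big)Y_j^2.$$
For each $i$ the coefficients are $\mathcal G_{i-1}$-measurable, and by (A.3) their absolute values have sum $\lesssim n^{-3/2}$. Minkowski's inequality given $\mathcal G_{i-1}$ shows that the inner sum has $L^2$ norm $\lesssim n^{-3/2}$. □

**Lemma A.2.** *If $c$ is as in Theorem 5.1(a), then $\big\|\sum_jd_j\Delta_jC-C_T\big\|_2\lesssim n^{-1/2}$.*

**Proof.** Window $i$ contributes $\Delta$ times a weighted average of $c$ to $\sum_jd_j\Delta_jC$. Subtracting $\Delta_iC$, we can write the difference as
$$\Delta\sum_{i=1}^N\int(c_s-c_{(i-1)\Delta})\,\pi_i(ds)+O(\bar k\Delta).$$
Here $\pi_i$ is a $\mathcal G_{i-1}$-measurable difference of two probabilities on $[(i-1)\Delta,(i+\bar k)\Delta]$. Each time belongs to $O(\bar k)$ of these intervals. So the finite variation part of $c$ contributes at most $O(\bar k\Delta)$ times its total variation.

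For the martingale part $c'$, the $i$th integral is $\mathcal G_{i+\bar k}$-measurable and, by (A.1), centered given $\mathcal G_{i-1}$. Its second moment is at most $4\,\mathbb E(c'_{(i+\bar k)\Delta}-c'_{(i-1)\Delta})^2$, and these moments have sum $O(\bar k)$. By (A.2), this part also contributes $O(\bar k\Delta)$ in $L^2$. □

### A.2. The conditional variance

Define
$$\Gamma(F;c,\gamma)=4\int_0^\infty\big(c^2F^2+2c\gamma F'^2+\gamma^2F''^2\big)\,dt.$$
For $\gamma>0$ and $\rho=\sqrt{\gamma/c}$, a change of variable gives
$$\Gamma\big(F(\cdot/\rho);c,\gamma\big)=8c^{3/2}\gamma^{1/2}\|F\|^2. \tag{A.6}$$

We use the blocks $B_r$ of Section 4 for an arbitrary rule. Call $j$ *interior* if $j$ and $j-\bar k$ lie in the same block. The number of other indices in $\{1,\dots,n\}$ is $\lesssim n^{5/8}$. Put $\bar\Lambda_r=\operatorname{diag}(c_{t_r},\gamma_{t_r})$ and
$$s_j=4\sum_{l<j}\big|\bar\Lambda_r^{1/2}A_{jl}\bar\Lambda_r^{1/2}\big|^2\quad(j\in B_r),\qquad s_j=0\quad(j>N).$$
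The predictable variation of $M$ is $\langle M\rangle_J=4\sum_{j\le J}H_j^\top\Lambda_jH_j$.

**Lemma A.3.** *Uniformly in $J\le n$, we have $\mathbb E\big|\langle M\rangle_J-\sum_{j\le J}s_j\big|=o(\sqrt\Delta)$.*

**Proof.** Each term of either sum has $L^1$ norm $\lesssim n^{-3/2}$, so we may keep only the interior indices. By (A.1), (2.1) and boundedness, $\|\Lambda_j-\bar\Lambda_r\|_2=O(n^{-\delta})$ for $j\in B_r$. Hence, up to an error $\lesssim n^{-1/2-\delta}$ in $L^1$, the difference is $4\sum_j\chi_j$, where
$$\chi_j=H_j^\top\bar\Lambda_rH_j-\sum_{l<j}\operatorname{tr}\big(A_{jl}^\top\bar\Lambda_rA_{jl}\Lambda_l\big).$$
For interior $j$, the matrix $\bar\Lambda_r$ is $\mathcal G_{j-\bar k}$-measurable. So $\chi_j$ is the squared norm of a martingale started at time $j-\bar k$, minus its compensator. Therefore $\mathbb E(\chi_j\mid\mathcal G_{j-\bar k})=0$. Since $\|\chi_j\|_2\lesssim n^{-3/2}$, (A.2) gives $\|\sum\chi_j\|_2\lesssim n^{-3/4}$. □

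**Lemma A.4.** *(a) Let $\nu_r$ be the empirical distribution of $(k_i\sqrt\Delta:i\in B_r)$. Then, with a non-random $o(1)$,*
$$\Delta^{-1/2}\sum_js_j\ge\sum_r|B_r|\,\Delta\ \Gamma(K_{\nu_r};c_{t_r},\gamma_{t_r})-o(1).$$

*(b) Suppose that $i\mapsto k_i$ has period $p_n=n^{o(1)}$ in each block. Let $\nu'_r$ be the empirical distribution of $k_i\sqrt\Delta$ over one period in $B_r$. Then, for interior $j\in B_r$,*
$$|d_j-1|+\big|\Delta^{-3/2}s_j-\Gamma(K_{\nu'_r};c_{t_r},\gamma_{t_r})\big|\lesssim n^{-1/2}.$$

**Proof.** For a probability $\nu$ on $[1/\ell_n,\ell_n]$, the supremum, the Lipschitz constant and the length of the support of $\mathbf M[K_\nu]$ are all $\lesssim1$. Hence
$$\Big|4\sqrt\Delta\sum_{m\ge1}\big|\bar\Lambda_r^{1/2}\,\mathbf M[K_\nu](m\sqrt\Delta)\,\bar\Lambda_r^{1/2}\big|^2-\Gamma(K_\nu;c_{t_r},\gamma_{t_r})\Big|\lesssim n^{-1/2}. \tag{A.7}$$

(a) Fix a lag $1\le m\le\bar k$. The sums $\sum_{j\in B_r}A_{j,j-m}$ and $\sum_{i\in B_r}R_m(k_i)$ differ only through the $O(\bar k)$ windows which cross an end of $B_r$. Each of these contributes $\lesssim n^{-1}$. By (A.4),
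$$\Big|\frac1{|B_r|}\sum_{j\in B_r}A_{j,j-m}-\Delta\,\mathbf M[K_{\nu_r}](m\sqrt\Delta)\Big|\lesssim n^{-11/8}.$$
Apply Jensen's inequality, for the convex function $A\mapsto|\bar\Lambda_r^{1/2}A\bar\Lambda_r^{1/2}|^2$, to this average. Then sum over $m$ and $r$, and use (A.7).

(b) The sum of a finitely supported sequence over one residue class modulo $p$ differs from $1/p$ times its full sum by at most its total variation. Apply this to $u\mapsto v_{u+m}(k)v_u(k)^\top$, for each of the $p_n$ bandwidths in a period. By (A.3) and (A.4),
$$\big|A_{j,j-m}-\Delta\,\mathbf M[K_{\nu'_r}](m\sqrt\Delta)\big|\lesssim n^{-3/2},\qquad m\ge0.$$
The case $m=0$ gives the claim for $d_j$, and (A.7) gives the claim for $s_j$. □

### A.3. Proof of Theorem 4.1

(1) We first show that, uniformly in $r\ge2$,
$$\mathbb E\big(|\widehat c_r-c_{t_r}|+|\widehat\gamma_r-\gamma_{t_r}|\big)=O(n^{-\delta}). \tag{A.8}$$
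Apply Lemma A.1 and (A.5) to the windows in $I_r$ with the pilot bandwidth. They show that $\widehat c_r$ is a weighted average of $c$ over $[t_{r-1},t_r]$, up to an error $O(n^{-1/4})/(|I_r|\Delta)=O(n^{-1/8})$ in $L^2$.

For $\widehat\gamma_r$, replacing $\Delta_iZ$ by $Y_i-Y_{i-1}$ costs $O(n^{-1/2})$. Then (A.2), with $p=2$, applies to $(Y_i-Y_{i-1})^2-\gamma_{i\Delta}-\gamma_{(i-1)\Delta}$. In both cases (2.1) completes the proof of (A.8).

(2) Next we identify the variance. The quantity $\Gamma(K_{\nu_r'};c_{t_r},\gamma_{t_r})$ is a Lipschitz function of the $p_n$ atoms of $\nu'_r$, with constant $\lesssim1$. By (A.8), for $r\ge2$ we may replace these atoms by $\rho_r\theta_{n,q}$, where $\rho_r=(\gamma_{t_r}^\sharp/c_{t_r}^\sharp)^{1/2}$, at a cost $o(1)$ in $L^1$.

For large $n$ we have $c^\sharp=c$ and $\gamma^\sharp=\gamma\vee(1/\log n)$. If $\gamma_{t_r}\ge1/\log n$, then (A.6) shows that the new value is $8\alpha_nc_{t_r}^{3/2}\gamma_{t_r}^{1/2}$. Otherwise both this expression and the new value are $O((\log n)^{-1/2})$, by (A.6) and because $\Gamma$ increases with $\gamma$. The first block and the non-interior indices are negligible. Lemmas A.3 and A.4(b), and Riemann summation, now give
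$$\Delta^{-1/2}\langle M\rangle_{[t/\Delta]}\to\alpha V_t\quad\text{in }L^1,\qquad t\le T. \tag{A.9}$$
The same use of (A.8) shows that $\widehat V^n\to\alpha V_T$.

(3) Lemma A.4(b), the bound $d_j\lesssim1$ and the count of non-interior indices give $|\sum_jd_j\Delta_jC-C_T|\lesssim n^{-3/8}$. By Lemma A.1,
$$\|\widehat C^n-C_T-M_n\|_2=o(\Delta^{1/4}).$$
With (A.9), this proves the assertion on the mean squared error.

(4) Let $\eta_j=\Delta^{-1/4}\zeta_j$. We use the stable limit theorem for martingale arrays [10, Theorem 2.2.15], which applies on our extension because of (A.1). It gives the asserted limit for $\sum\eta_j$ under three conditions: the convergence (A.9), the condition $\sum_j\mathbb E\eta_j^4\to0$, and
$$\sum_{j\le t/\Delta}\mathbb E\big(\eta_j(\Psi_{j\Delta}-\Psi_{(j-1)\Delta})\mid\mathcal G_{j-1}\big)\xrightarrow{\ \mathbb P\ }0 \tag{A.10}$$
whenever $\Psi$ is $W$ or a bounded $(\mathcal F_t^{(0)})$-martingale orthogonal to $W$.

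By (A.5), $\sum_j\mathbb E\eta_j^4\lesssim n^{-1}$. In (A.10), the terms containing $Y_j$ vanish by conditional centering. Those containing $\xi_j$ vanish if $\Psi$ is orthogonal to $W$.

For $\Psi=W$, the sum is $2\Delta^{1/4}\sum_jH_j^1\bar\sigma_j$, where $\bar\sigma_j$ is the conditional mean of the average of $\sigma$ over the $j$th interval. Replacing $\bar\sigma_j$ by $\sigma_{(j-\bar k)^+\Delta}$ costs $\lesssim n^{-\delta}$ in $L^1$. By (A.2) and (A.5), the resulting sum has $L^2$ norm $\lesssim n^{-1/4}$. □

### A.4. Proof of Theorem 5.1

By Lemmas A.1 and A.2, we may replace $\widehat C^n-C_T$ by $M_n$.

(a) Rescaling $\nu_r$ gives another probability with finite support. So (A.6) and (3.2) yield
$$\Gamma(K_{\nu_r};c,\gamma)\ge8\alpha_*(g)\,c^{3/2}\gamma^{1/2},$$
which is also true for $\gamma=0$. Since $\mathbb EM_n^2=\mathbb E\langle M\rangle_n$, the claim follows from Lemmas A.3 and A.4(a) and Riemann summation.

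(b) The rescaled kernel now vanishes outside $[0,\ell\sqrt{c/\gamma}]$, so Proposition 3.1(b) applies as well. Let $\underline V$ be the right side of (5.1). Its integrand is a continuous function of $(c_s,\gamma_s)$. As in (a), every bounded $\mathcal F^{(0)}$-measurable $\Psi\ge0$ satisfies
$$\liminf_n\Delta^{-1/2}\,\mathbb E(\Psi\langle M\rangle_n)\ge\mathbb E(\Psi\underline V).$$
We take $\Psi$ to vanish where localization has changed the model. Since $\ell$ is fixed, (A.5) shows that $\Delta^{-1/4}M_n$ is bounded in $L^4$. Hence $\Delta^{-1/2}\mathbb E(\Psi M_n^2)\to\mathbb E(\Psi\,\mathcal U^2)$ along the subsequence.

Now $M_n^2=\sum\zeta_j^2+2\sum M_{j-1}\zeta_j$, and $\|\sum\zeta_j^2-\langle M\rangle_n\|_2=O(1/n)$. It remains to prove that
$$\Delta^{-1/2}\,\mathbb E\Big(\Psi\sum_jM_{j-1}\zeta_j\Big)\to0. \tag{A.11}$$
By the Kunita–Watanabe decomposition, the bracket of $X$ with the martingale $\mathbb E(\Psi\mid\mathcal F_t^{(0)})$ is $\int_0^t\kappa_sds$, with $\kappa\in L^2(\mathbb P\otimes ds)$. The terms containing $Y_j$ again vanish. By (A.1), the left side of (A.11) equals $2\,\mathbb E\int_0^T\kappa_sh_n(s)\,ds$, where
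$$h_n(s)=M_{j-1}H_j^1/\Delta\qquad\text{for }(j-1)\Delta<s\le j\Delta.$$

By (A.5), $\|h_n(s)\|_2$ is bounded uniformly in $n$ and $s$. Moreover $\int_0^th_n(s)\,ds\to0$ in $L^2$ for each $t$. Indeed, replacing $M_{j-1}$ by $M_{(j-\bar k)^+}$ costs $O(n^{-1/4})$ by (A.5), and the resulting sum is $O(n^{-1/4})$ by (A.2). Thus $h_n\to0$ weakly in $L^2(\mathbb P\otimes ds)$, which gives (A.11). □

### A.5. Proofs for Section 3

**Proof of Proposition 3.1.** Suppose that $G''''-2G''+G=0$ on $(0,L)$ and $G'(0)=0$. For $F\in\mathcal H$ vanishing outside $[0,L]$, integration by parts gives
$$\langle F,G\rangle=\tfrac12F(0)\,G'''(0).$$
The same holds with $L=\infty$ for $G=K^*$, whose third derivative at 0 is 2. This proves (a).

For (b), let $f_1(u)=u\sinh u$ and $f_2(u)=u\cosh u-\sinh u$. Define
$$G(t)=\frac{f_2'(L)f_1(L-t)-f_1'(L)f_2(L-t)}{\sinh^2L-L^2}\quad\text{for } t\le L,$$
and $G=0$ afterwards. This function solves the equation, with $G(0)=1$, $G'(0)=G(L)=G'(L)=0$ and $G'''(0)=2\beta(L)$. So $\langle F,G\rangle=\|G\|^2=\beta(L)$, and the Cauchy–Schwarz inequality gives the claim. □

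**Proof of Lemma 3.2.** The map $\theta\mapsto K_\theta\in\mathcal H$ is continuous, with $\|K_\theta\|=O(\theta^{1/2}+\theta^{-3/2})$. Let $\vartheta$ be the quantile function of $\mu$, and let $u_p$ be the midpoint of the interval $((q-1)/p,q/p]$ containing $u$. Then $K_{\mu^{(p)}}=\int_0^1K_{\vartheta(u_p)}\,du$.

We have $\vartheta(u_p)\to\vartheta(u)$ almost everywhere, and $\vartheta(u/2)\le\vartheta(u_p)\le\vartheta((1+u)/2)$. Dominated convergence applies. □

### A.6. Proofs for Section 6

Write $\mathcal MF(s)=\int_0^\infty t^{s-1}F(t)\,dt$, and let $\widehat F$ be the Fourier transform of the even extension of $F$. Then
$$\|F\|^2=\frac1{4\pi}\int_0^\infty\widehat F(\lambda)^2(1+\lambda^2)^2\,d\lambda,\qquad \widehat{K^*}(\lambda)=\frac4{(1+\lambda^2)^2}, \tag{A.12}$$
and $\widehat K(\lambda)=|\int g(x)e^{i\lambda x}dx|^2/\int g^2$.

**Proof of Theorem 6.1.** On $[0,1]$ we have $K(t)=1-5t^2+5t^3-t^5$. For $\operatorname{Re}s>0$,
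$$\mathcal MK(s)=\frac{30}{s(s+2)(s+3)(s+5)},\qquad\int\theta^s\mu(d\theta)=\frac{(s+5)\,\Gamma(s+4)}{30},$$
where from now on $\Gamma$ is Euler's function. The second formula also holds at $s=0$, so $\mu$ is a probability. The product of the two expressions is
$$\mathcal MK_\mu(s)=(s+1)\Gamma(s)=\mathcal MK^*(s).$$
Hence $K_\mu=K^*$. The extreme quantiles in the pattern have orders $p_n^{-1/4}$ and $\log p_n$. So Lemma 3.2 gives (4.1) with $\alpha=1$, and Theorem 4.1 applies. □

**Proof of Theorem 6.2.** Let $h=\log2$, so that $\tau h=2\pi$.

*(1) The lower bound.* For each $\theta$, the function $\lambda^2\widehat{K_\theta}(\lambda)$ is a constant multiple of $S(\theta\lambda/4)$, where
$$S(u)=\frac{\sin^4u}{u^2}=\frac{\sin^2u}{u^2}-\frac{\sin^2 2u}{(2u)^2}.$$
Telescoping gives the classical identity $\sum_{j\in\mathbb Z}S(2^ju)=1$. Set $x=\log\lambda$ and cut the line into intervals of length $h$. Since $\int_0^h\cos(\tau x)\,dx=0$, every finite mixture $F=K_\mu$ satisfies
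$$\int_0^\infty\widehat F(\lambda)\,\lambda\cos(\tau\log\lambda)\,d\lambda=0.$$
We use the beta integral
$$\int_0^\infty\frac{\lambda^z\,d\lambda}{(1+\lambda^2)^2}=\frac{\pi(1-z)}{4\cos(\pi z/2)},\qquad-1<\operatorname{Re}z<3,$$
at $z=1+i\tau$, $z=2$ and $z=2+2i\tau$. It yields
$$\int_0^\infty(\widehat{K^*}-\widehat F)\,\lambda\cos(\tau\log\lambda)\,d\lambda=\frac{\pi\tau}{\sinh(\pi\tau/2)},$$
$$\int_0^\infty\frac{\lambda^2\cos^2(\tau\log\lambda)}{(1+\lambda^2)^2}\,d\lambda=\frac\pi8\Big(1+\frac1{\cosh\pi\tau}\Big).$$
The Cauchy–Schwarz inequality, (A.12) and Proposition 3.1(a) give the stated bound. Its value is $2.819\ldots\times10^{-10}$.

*(2) A positive mixing law.* Let $P(t)=(1-3t^2+2t^3)1_{[0,1]}(t)$ and $P_a=P(\cdot/a)$. Since $\partial_a\big(a(1-t/a)_+^3\big)=P_a(t)$, we have
$$K_\theta=\frac2\theta\int_{\theta/2}^\theta P_a\,da. \tag{A.13}$$
Put $G(x)=\exp(3x-e^x)$. By Poisson summation,
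$$\psi(x):=\frac h2\sum_{j\in\mathbb Z}G(x+jh)=1+\frac12\sum_{m\ne0}\Gamma(3-im\tau)\,e^{im\tau x}.$$
The formula $|\Gamma(3+iy)|^2=(4+y^2)(1+y^2)\,\pi y/\sinh(\pi y)$ gives
$$\eta:=\sum_{m\ge1}|\Gamma(3+im\tau)|<4.19\cdot10^{-4},\qquad|\psi'/\psi|<0.01.$$
Let $f=G/\psi$. The sum $\sum_jf(x+jh)$ is constant, so we may define
$$u(x)=-\sum_{j\ge0}f'(x+jh)=\sum_{j\ge1}f'(x-jh).$$
We have $f'/f=3-e^x-\psi'/\psi$. So the first series shows that $u>0$ when $e^x\ge4$, and the second shows it when $e^x\le4$. The series also show that $u(x)=O(e^{3x})$ at $-\infty$, that $u$ decays faster than any exponential at $+\infty$, and that $\int_x^{x+h}u=f(x)$.

Thus $\tilde\mu(d\theta)=u(\log\theta)\,d\theta/12$ is a finite positive measure with the moments required in Lemma 3.2. By (A.13),
$$K_{\tilde\mu}=\frac16\int_0^\infty P_a\,f(\log a)\,da=\sum_{m\in\mathbb Z}q_mD_m,\qquad D_m=\frac16\int_0^\infty P_a\,a^{3+im\tau}e^{-a}\,da,$$
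where the $q_m$ are the Fourier coefficients of $1/\psi$. Expanding $1/\psi$ in a geometric series gives
$$|q_0-1|+\sum_{m\ne0}|q_m|\le\eta':=\frac\eta{1-\eta}.$$

*(3) The norms of the $D_m$.* Since $\mathcal MP(s)=6/(s(s+2)(s+3))$, we have
$$\mathcal MD_m(s)=\frac{\Gamma(s+4+im\tau)}{s(s+2)(s+3)}.$$
In particular $D_0=K^*$. The functions $D_m'$ and $D_m''$ are bounded and decay exponentially. Integration by parts and analytic continuation therefore give, for $\operatorname{Re}s>0$,
$$\mathcal MD_m'(s)=-\frac{\Gamma(s+3+im\tau)}{(s+1)(s+2)},\qquad\mathcal MD_m''(s)=\frac{(s-1)\,\Gamma(s+2+im\tau)}{s(s+1)}.$$
On the line $s=\frac12+iy$, put $w=(y^2+9/4)^{-1}$. The squared moduli of the rational factors for $D_m''$, $D_m'$ and $D_m$ are at most $w$, $w^2$ and $w^3$. By Plancherel's formula,
$$\|D_m\|^2\le\tfrac12(E_1+2E_2+E_3),\qquad E_j=\frac1{2\pi}\int w^j\,\big|\Gamma\big(j+\tfrac32+i(y+m\tau)\big)\big|^2dy.$$

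Let $m\ge1$ and $v=y+m\tau$. The function $(y^2+9/4)e^{-y/2}$ attains its minimum over $[0,\tau]$ at $\tau$, and $\tau^2+9/4>84$. Hence $w\le e^{v^+/2}/84$ for all real $y$, and so
$$w^j\le84^{-j}\big(1_{\{v<0\}}+e^{jv/2}\big).$$
We combine this with the classical integral
$$\frac1{2\pi}\int|\Gamma(a/2+iv)|^2e^{xv}\,dv=\frac{\Gamma(a)}{(2\cos(x/2))^a},\qquad|x|<\pi.$$
The result is
$$E_j\le\frac{(2j+2)!}{84^j\,2^{2j+3}}\Big(\frac12+\frac1{\cos^{2j+3}(j/4)}\Big).$$
So $E_1<0.01493$, $E_2<0.00239$ and $E_3<0.00228$, which gives $\|D_m\|^2<0.011$. By conjugation the same holds for $m\le-1$.

*(4) The upper bound.* By Proposition 3.1(a) and linearity, $\langle F,K^*\rangle=F(0)$ on $\mathcal H$. The mass of $\tilde\mu$ is therefore $\langle K_{\tilde\mu},K^*\rangle\ge1-\eta'$. The component of $K_{\tilde\mu}$ orthogonal to $K^*$ has norm at most $\sqrt{0.011}\,\eta'$. Normalizing $\tilde\mu$ and using Lemma 3.2, we obtain
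$$\alpha_*(g)-1\le0.011\Big(\frac{\eta'}{1-\eta'}\Big)^2<0.011\,(4.2\cdot10^{-4})^2<2\cdot10^{-9}.\qquad\square$$

**Proof of Proposition 6.3.** Let $\omega$ have the probability density $\widehat K/\pi$ on $(0,\infty)$, and let $\theta$ be independent of $\omega$ with law $\mu$. Then $\omega/\theta$ has density $\widehat{K_\mu}/\pi$. By (A.12) and the Cauchy–Schwarz inequality, there is a universal constant $a$ such that
$$\mathbb E(\omega/\theta)^z\le a\|K_\mu\|\qquad\text{for } z=1\text{ and }z=-\tfrac14.$$
Jensen's inequality gives $\mathbb E\theta^{-1}\,(\mathbb E\theta^{1/4})^4\ge1$. Consequently
$$\mathbb E\omega\ (\mathbb E\omega^{-1/4})^4\le a^5\,\alpha_*(g)^{5/2}.$$

Let $\varphi$ be the Fourier transform of the parabola. That of $g_J$ is $\varphi(\lambda)+\frac12\varphi(\lambda-J)+\frac12\varphi(\lambda+J)$. As $J\to\infty$, two thirds of the mass of $\omega$ therefore stays at bounded frequencies, and one third escapes to infinity. So $\mathbb E\omega\to\infty$, while $\mathbb E\omega^{-1/4}$ stays bounded away from 0. □
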